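# Mixed Risk-Neutral/Minimax Control with Finite-State Controllers: The Optimal Size Exponent for Rational Costs and Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of expected discounted cost in a finite, partially observed Markov Decision Process (MDP), under a bound $\eta$ on the worst-case discounted cost. Coraluppi and Marcus showed that a finite horizon policy meets both objectives to within $\epsilon$. We study how much memory this accuracy requires. Suppose that at most $n\ge2$ states are compatible with any history, that the costs are rational, and that the discount factor is $p/q$ in lowest terms. Then a controller with $O(\epsilon^{-\theta})$ nodes suffices, where
$$\theta=\max\Big\{\frac{n-1}{2},\ \frac{3n-1}{2}\cdot\frac{\log p}{\log q}\Big\}.$$
No smaller exponent is valid for all such models, even for randomized controllers. For almost every feasible $\eta$, the same order of size is achieved without exceeding $\eta$. If the costs are observed, the bound can be met exactly for every feasible $\eta$, and the optimal exponent is obtained by replacing $3n-1$ with $n+1$.

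**Key Words:** Stochastic Control, Minimax Control, Partially Observed Markov Decision Processes, Finite-State Controllers

## 1 Introduction

A controller with low expected cost may behave badly on rare trajectories, while one designed only for the worst case may be wasteful on typical ones. The mixed risk-neutral/minimax problem of Coraluppi and Marcus [7] asks for the least expected cost among policies whose worst-case cost is at most $\eta$. For partially observed MDPs, they solve it on the finite horizon by dynamic programming. Their infinite horizon result [7, Theorem 4] uses a horizon $N$ of order $\log(1/\epsilon)$ to obtain a policy that is within $\epsilon$ of the optimal expected cost and exceeds $\eta$ by less than $\epsilon$.

This policy can be very large. The bound on its representation in [7] is doubly exponential in $N$. Even as a decision tree it has order $\epsilon^{-\log|Y|/\log(1/\beta)}$ nodes, where $Y$ is the observation space and $\beta$ the discount factor. This exponent is unbounded as $|Y|$ grows or $\beta\to1$. Moreover, the policy may violate the constraint.

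Related objectives were later studied under the name of beyond worst-case synthesis [5]. The closest work is that of Chatterjee et al. [6], who treat the partially observed discounted problem. When costs are observed, they compute the controls that preserve feasibility and give a convergent online planner. For fully observed, finite horizon problems, approximation schemes are given in [14] and [15]. Finite memory in the unconstrained problem is studied in [12] and [13]. Discounted sums can be compared exactly by finite automata when $1/\beta$ is an integer [2], [3], whereas exact discounted objectives can otherwise require infinite memory [11]. To our knowledge, the optimal growth rate of controller size for the partially observed mixed problem has not been determined.

In this paper we find its exponent for rational costs and rational $\beta=p/q$. We call a bound $n$ on the number of states compatible with a history a *width* of the model; one can always take $n=|X|$. For $n\ge2$ we prove the following.

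1. For arbitrary real data, the two guarantees of [7, Theorem 4] are achieved with $O(\epsilon^{-(3n-1)/2})$ nodes. A grid of mesh $\epsilon$ on the information state of [7] has order $\epsilon^{-(2n-1)}$ points.
2. For rational costs and rational $\beta$, the exponent drops to the number $\theta$ in the abstract. For every $n$, every rational $\beta$ and every $\theta'<\theta$, there is a single finite model of width $n$ that needs at least order $\epsilon^{-\theta'}$ nodes.
3. The constraint can be met exactly, with the same order of size, for almost every feasible $\eta$. With observed costs this holds for every feasible $\eta$, and in statements 1 and 2 the number $3n-1$ becomes $n+1$.

The first term of $\theta$ is the classical exponent of convex approximation [4], [8], which is used for pruning value functions in [9]. The second term is caused by the worst-case constraint, and it depends on the arithmetic of $\beta$. For $n=2$ we have $\theta=1/2$ at $\beta=1/2$, but $\theta\approx2.25$ at $\beta=501/1000$.

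Section 2 fixes the model. Section 3 constructs the controllers, and Section 4 proves the lower bound. Section 5 concludes.

## 2 Risk-Neutral and Minimax Costs of Finite-State Controllers

We use the model of [7], with finite state, control and observation spaces $X$, $U$, $Y$, transition matrices $P(u)$ and observation matrices $Q(u)$. Put $M^{u,y}_{xx'}=P_{xx'}(u)Q_{x'y}(u)$. The total cost is $\sum_k\beta^kc(x_k,u_k)$, where $0<\beta<1$ and $c\ge0$. Let $H>0$ be an upper bound on the total cost. Adding a constant to $c$ shifts all total costs equally, so we may use negative costs in examples.

For a policy $\mu$ and initial distribution $\pi_0$, let $J(\mu,\pi_0)$ be the expected total cost. Let $\bar J(\mu,\pi_0)$ be the supremum of the total cost over trajectories all of whose finite prefixes have positive probability. Define
$$\eta_0=\inf_\mu\bar J(\mu,\pi_0),\qquad V(\eta)=\inf\{J(\mu,\pi_0):\bar J(\mu,\pi_0)\le\eta\},$$
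suppressing the dependence on $\pi_0$. A policy is *$(\epsilon,\delta)$-optimal* if
$$J(\mu,\pi_0)\le V(\eta)+\epsilon,\qquad \bar J(\mu,\pi_0)\le\eta+\delta. \tag{1}$$
Thus [7, Theorem 4] provides $(\epsilon,\epsilon)$-optimal policies.

A *plan* is a deterministic policy. It consists of a first control $u$ and a continuation plan $\mu_y$ for each $y\in Y$. Its expected cost $\alpha_\mu(x)$ and worst-case cost $w_\mu(x)$ from state $x$ lie in $[0,H]$ and satisfy
$$\alpha_\mu(x)=c(x,u)+\beta\sum_{y,x'}M^{u,y}_{xx'}\,\alpha_{\mu_y}(x'), \tag{2}$$
$$w_\mu(x)=c(x,u)+\beta\max_{y,x':\,M^{u,y}_{xx'}>0}w_{\mu_y}(x'). \tag{3}$$
A feasible randomized policy is a mixture of plans, almost all of which are feasible. The set of plans is compact in the product topology, and $\alpha_\mu,w_\mu$ are continuous in $\mu$. Hence $\eta_0$, and $V(\eta)$ for $\eta\ge\eta_0$, are attained by plans.

A *controller* has a finite set of nodes. Each node specifies a control and, for each observation, a next node. A finite set of plans that is closed under continuation is therefore a controller; see [10] for this correspondence. In our lower bounds, the initial node and the node transitions may also be random, and the transitions may depend on time.

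For $B\subset X$, let $\Pi(B)$ be the set of probability vectors on $B$, and let
$$B^{u,y}=\{x':M^{u,y}_{xx'}>0\text{ for some }x\in B\}.$$
Fix a family $\mathcal B$ of nonempty subsets of $X$ that contains the supports of the initial distributions of interest, and contains every nonempty $B^{u,y}$ with $B\in\mathcal B$. The model has *width* $n$ if $|B|\le n$ for all $B\in\mathcal B$. We assume $n\ge2$ throughout. The costs are *observed* if $c(\cdot,u)$ is constant on each $B\in\mathcal B$, for every $u$.

We treat two cases together. In the *general case* we put $r=n$ and $\iota=1$. In the *observed case* we assume observed costs and put $r=1$ and $\iota=0$. In both cases,
$$h=\frac{n-1}{2},\qquad \kappa=r+h. \tag{4}$$
So $\kappa=(3n-1)/2$ in the general case and $\kappa=(n+1)/2$ in the observed case. The letter $C$ denotes positive constants that depend only on the model, $\mathcal B$ and $n$.

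## 3 Synthesis of Mixed Risk-Neutral/Minimax Controllers

We build a controller backwards in time, as in [16], and discard most plans at each stage. The following lemma tells us which to keep. Its proof adapts the arguments of [4] and [8].

**Lemma 1 (Selection).** Let $|B|\le n$, let $a_1,\dots,a_L\in[0,H]^B$, and let $e>0$.

(a) There is a set $I$ of at most $C(1+1/e)^h$ indices such that, for every $l$ and every $\pi\in\Pi(B)$, some $i\in I$ satisfies $\pi\cdot a_i\le\pi\cdot a_l+e$.

(b) If $C(1+1/e)^{h+1}$ indices are allowed, we can also require $i\le l$.

**Proof.** (a) For each $\pi$, choose a vector $a(\pi)$ in the list that minimizes $\pi\cdot a$. Let $\Gamma$ be the orthogonal projection onto the vectors with coordinate sum zero. The points $\Phi(\pi)=\pi-\Gamma a(\pi)$ lie in a bounded part of an affine space of dimension $|B|-1$. Partition this part into at most $C(1+1/e)^h$ cells of diameter at most $\sqrt e$. For each cell that meets the range of $\Phi$, choose one $\pi'$ mapped into it and keep $a(\pi')$.

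Suppose $\Phi(\pi)$ lies in the cell of $\pi'$, and put $v=a(\pi')-a(\pi)$. Since $\pi'\cdot v\le0$,
$$\pi\cdot v\le(\pi-\pi')\cdot\Gamma v\le\tfrac14\|\pi-\pi'+\Gamma v\|^2=\tfrac14\|\Phi(\pi)-\Phi(\pi')\|^2\le e.$$

(b) Scan the list in order. Keep $l$ if some $\pi$ satisfies $\pi\cdot a_i>\pi\cdot a_l+e$ for all previously kept $i$. The kept indices have the required property.

To count them, take such a $\pi$ for a kept index $l$, put $v=\pi/\|\pi\|$, and form the cap
$$K_l=\{z:\|z-a_l\|\le1,\ v\cdot(z-a_l)<e-1\}.$$
Since $\|\pi\|\le1$, every $z\in K_l$ has $v\cdot(z-a_i)<-1$ for all previously kept $i$. Thus $K_l$ misses the unit ball around $a_i$, and the caps are disjoint. They lie in $[-1,H+1]^B$, and each has volume at least $C^{-1}\min(e,1)^{(|B|+1)/2}$. The bound follows. □

We keep track of the constraint through the remaining budget, as in [6] and [15], with one entry for each possible state. For $\Lambda\subset\mathbb R$, a *$\Lambda$-budget on $B$* is a vector $b\in\Lambda^B$. In the observed case we require $b$ to be constant.

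A set $S$ of plans is an *$(e,\delta)$-cover for $\Lambda$* if the following holds. For every $B\in\mathcal B$, every $\Lambda$-budget $b$ on $B$, every $\pi\in\Pi(B)$ and every plan $\mu$ with $w_\mu\le b$ on $B$, some $\nu\in S$ satisfies
$$w_\nu\le b+\delta\ \text{ on }B,\qquad \pi\cdot\alpha_\nu\le\pi\cdot\alpha_\mu+e. \tag{5}$$
If $\eta\in\Lambda$ and $\eta\ge\eta_0$, such a cover contains an $(e,\delta)$-optimal plan.

**Lemma 2 (Backward Step).** Suppose that $(\Lambda-c(x,u))/\beta\subset\Lambda'$ for all $x,u$. Let $S'$ be a finite nonempty $(e',\delta')$-cover for $\Lambda'$, and let $e>0$. In each of the following situations there is a set $S$ of plans, with all continuations in $S'$, that has the stated properties.

(a) If $\Lambda$ is a translate of $\Delta\mathbb Z$ with $\Delta>0$, then $S$ is an $(e+\beta e',\beta\delta')$-cover for $\Lambda$, and $|S|\le C(1+1/\Delta)^r(1+1/e)^h$.

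(b) If $\Lambda=\mathbb R$, then $S$ is an $(e+\beta e',\iota e+\beta\delta')$-cover for $\mathbb R$, and $|S|\le C(1+1/e)^\kappa$.

**Proof.** Let $A$ be the finite set of all plans whose continuations lie in $S'$. We first show that $A$ is a $(\beta e',\beta\delta')$-cover for $\Lambda$.

Take $B,b,\pi,\mu$ as in the definition, and let $u$ be the first control of $\mu$. For each $y$ with $B^{u,y}\neq\emptyset$, put
$$b_y(x')=\min_{x\in B:\,M^{u,y}_{xx'}>0}\frac{b(x)-c(x,u)}{\beta},\qquad x'\in B^{u,y}.$$
This is a $\Lambda'$-budget, and $w_{\mu_y}\le b_y$ by (3). Write $\pi M^{u,y}=\lambda_y\pi_y$ with $\pi_y\in\Pi(B^{u,y})$, so that $\sum_y\lambda_y=1$. Choose $\nu_y\in S'$ by applying the cover property to $b_y,\pi_y,\mu_y$. For the remaining $y$, choose any $\nu_y\in S'$. By (2) and (3), the plan with first control $u$ and continuations $\nu_y$ satisfies (5) with errors $(\beta e',\beta\delta')$.

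(a) Fix $B$. Since $0\le w_\nu\le H$, the set $\{\nu\in A:w_\nu\le b+\beta\delta'\text{ on }B\}$ takes at most $(3+H/\Delta)^r$ different values as $b$ ranges over the $\Lambda$-budgets. Apply Lemma 1(a) to the vectors $\alpha_\nu|_B$ of each nonempty such set. Let $S$ be the union of the selections, over these sets and over $B\in\mathcal B$.

(b) In the general case, apply (a) with $\Lambda=e\mathbb Z$. An arbitrary budget can be rounded up to an $e\mathbb Z$-budget, which adds at most $e$ to each entry.

In the observed case, fix $B$, list $A$ in nondecreasing order of $\max_Bw_\nu$, and apply Lemma 1(b). A plan earlier in the list meets every constant budget that a later one meets, so there is no additional violation. Take the union over $B$, and note that $\kappa=h+1$. □

### 3.1 The Case of Real Data

**Theorem 1 (Universal Controller).** Consider a model of width $n\ge2$, and let $0<\epsilon\le1$. There is a controller with at most $C\epsilon^{-\kappa}$ nodes whose nodes form an $(\epsilon,\iota\epsilon)$-cover for $\mathbb R$. In particular, for every $\pi_0$ with support in $\mathcal B$ and every $\eta\ge\eta_0$, some initial node makes it $(\epsilon,\iota\epsilon)$-optimal.

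**Proof.** Put $e_k=(1-\sqrt\beta)\beta^{-k/2}\epsilon$, and let $N$ be the least $k\ge0$ with $e_k\ge H$.

In the general case, let $S_N$ consist of one constant plan. It is an $(H,H)$-cover for $\mathbb R$.

In the observed case, write $c(B,u)$ for the common value of $c(\cdot,u)$ on $B$. Let $W$ be the unique solution of the contractive equations
$$W(B)=\min_u\Big[c(B,u)+\beta\max_{y:\,B^{u,y}\ne\emptyset}W(B^{u,y})\Big],\qquad B\in\mathcal B,$$
as in [6]. Iterating (3) shows that every plan has $\max_Bw_\mu\ge W(B)$. Equality holds for the controller that tracks $B$ and uses a minimizing control. Let $S_N$ be the node set of this controller. It is an $(H,0)$-cover for $\mathbb R$.

For $k=N-1,\dots,0$, obtain $S_k$ from $S_{k+1}$ by Lemma 2(b) with $e=e_k$. Since $\sum_{k\le N}\beta^ke_k\le\epsilon$, the set $S_0$ is an $(\epsilon,\iota\epsilon)$-cover. The union of the $S_k$ is closed under continuation. As $e_k<H$ for $k<N$, its size is at most
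$$|\mathcal B|+C\sum_{k<N}e_k^{-\kappa}\le C\epsilon^{-\kappa}.\qquad\square$$

### 3.2 The Case of Rational Data

Let $\beta=p/q$ in lowest terms, and define
$$\chi=\frac{\log p}{\log q},\qquad \theta=\max\{h,\ \kappa\chi\}. \tag{6}$$
For rational costs and a fixed $\eta$, the budgets at time $k$ lie on a lattice with mesh of order $p^{-k}$. The accuracy needed at that time is of order $\epsilon\beta^{-k}$. We store the budgets exactly until these two scales meet, and then switch to Theorem 1.

**Theorem 2 (Controller Size).** Consider a model of width $n\ge2$ with rational costs and $\beta=p/q$. For every real $\eta$ and $0<\epsilon\le1$, there is a controller with at most $C\epsilon^{-\theta}$ nodes that has the following property. For every $\pi_0$ with support in $\mathcal B$ and $\eta_0\le\eta$, some initial node makes it $(\epsilon,\iota\epsilon)$-optimal.

**Proof.** Choose $\Delta_0>0$ such that all costs lie in $\Delta_0\mathbb Z$, and put
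$$\Lambda_k=\eta\beta^{-k}+\Delta_0p^{-k}\mathbb Z .$$
Then $(\Lambda_k-c(x,u))/\beta\subset\Lambda_{k+1}$.

Let $T$ be the largest integer with $\epsilon q^T\le1$, and put $e_T=\epsilon\beta^{-T}/2$. Then $p^{-T}/(2q)<e_T\le p^{-T}/2$. Let $S_T$ be the controller of Theorem 1 for accuracy $e_T$. Its size is at most $Cp^{\kappa T}\le C\epsilon^{-\kappa\chi}$.

Take positive weights $\omega_0,\dots,\omega_{T-1}$ with sum at most one. For $k=T-1,\dots,0$, obtain $S_k$ from $S_{k+1}$ by Lemma 2(a), with $\Lambda=\Lambda_k$ and $e=e_k=\omega_k\epsilon\beta^{-k}/2\le1/2$. Since $\sum_{k\le T}\beta^ke_k\le\epsilon$, the set $S_0$ is an $(\epsilon,\iota\epsilon)$-cover for $\Lambda_0$, which contains $\eta$. The union of the $S_k$ is a controller, and
$$\sum_{k<T}|S_k|\le C\epsilon^{-h}\sum_{k<T}\lambda^k\omega_k^{-h},\qquad \lambda=p^r\beta^h=p^\kappa/q^h. \tag{7}$$

We have $\lambda\ne1$, because $2\kappa$ and $2h$ are positive integers, $q\ge2$, and $p,q$ are coprime. Choose $\gamma\in(0,1)$ with $\gamma^h>\min(\lambda,1/\lambda)$.

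If $\lambda<1$, take $\omega_k=(1-\gamma)\gamma^k$. Then (7) is at most $C\epsilon^{-h}$.

If $\lambda>1$, take $\omega_k=(1-\gamma)\gamma^{T-1-k}$. Then (7) is at most
$$C\epsilon^{-h}\lambda^T=Cp^{\kappa T}(\epsilon q^T)^{-h}\le C\epsilon^{-\kappa\chi}.\qquad\square$$

In [7] the bound $\eta$ may depend on the support of $\pi_0$. There are finitely many supports, so a union of the controllers above handles that formulation with the same order of size.

### 3.3 Meeting the Bound Exactly

In the observed case, the controllers above never exceed $\eta$. In the general case we tighten the bound before approximating, a device also used in [15].

**Corollary (No Relaxation).** Fix a model of width $n\ge2$ and $\pi_0$. For all but countably many $\eta>\eta_0$, there are $(\epsilon,0)$-optimal controllers for every $\epsilon>0$. For almost every $\eta>\eta_0$, their size can be taken to be $O(\epsilon^{-\kappa})$, and $O(\epsilon^{-\theta})$ if the costs and $\beta$ are rational. The implied constants may depend on $\eta$.

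**Proof.** Apply Theorem 1 or 2 with a small accuracy $e$ and the bound $\eta-e$. The resulting controller has worst-case cost at most $\eta$ and expected cost at most $V(\eta-e)+e$.

The function $V$ is monotone, so it is continuous outside a countable set and differentiable almost everywhere. At a point of continuity, $V(\eta-e)+e\to V(\eta)$ as $e\to0$. At a point of differentiability, $V(\eta-e)+e=V(\eta)+O(e)$, so $e$ can be taken proportional to $\epsilon$. □

An example at the end of the next section shows that exceptional values of $\eta$ do occur.

## 4 The Memory Required for Performance and Robustness

We now show that the exponent (6) cannot be lowered. We need an elementary fact about rational base expansions, of the kind studied in [1].

**Lemma 3 (Digits).** Let $\{f,g\}=\{m,m+1\}$ with $m\ge1$, and let $v\in f^{-t}\mathbb Z\cap[0,1)$. There are $v_0=0,v_1,\dots,v_t=v$ in $[0,1)$ such that $fv_k-gv_{k-1}\in\{-m,\dots,m\}$ for $1\le k\le t$.

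**Proof.** Multiplication by $g$ permutes $f^{-(k-1)}\mathbb Z/\mathbb Z$. Given $v_k\in f^{-k}\mathbb Z\cap[0,1)$, we can therefore choose $v_{k-1}\in f^{-(k-1)}\mathbb Z\cap[0,1)$ such that $fv_k-gv_{k-1}$ is an integer. This integer lies in $(-g,f)$. The process ends with $v_0=0$. □

**Theorem 3 (Optimality of the Exponent).** Let $n\ge2$, let $\beta=p/q$, and let $0<\theta'<\theta$, in either the general or the observed case. There are a finite model of that case, with width $n$ and rational data, an initial distribution $\pi_0$, and a nonempty open interval $I\subset(\eta_0,\infty)$, such that the following hold.

(a) For every $\eta\in I$, every $(\epsilon,0)$-optimal controller has $\Omega(\epsilon^{-\theta'})$ nodes as $\epsilon\to0$, uniformly in $\eta$.

(b) For almost every $\eta\in I$, every $(\epsilon,\epsilon)$-optimal controller has $\Omega(\epsilon^{-\theta'})$ nodes as $\epsilon\to0$.

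Both statements allow randomized controllers with time-dependent transitions.

**Proof.** The model has three modes. Mode I writes information into the conditional distribution of the state. Mode II writes information into the budget, and rewards the controller for spending the budget fully. Mode III tests whether the conditional distribution has been remembered. The construction uses an integer $m\ge3$ and a rational $\rho\in[1/2,1)$, both chosen at the end, independently of $\epsilon$.

*The model.* A state has a visible part, which is the observation, and a hidden part $j\in\{1,\dots,n\}$. The control space is $U=\{0,\dots,q\}^n$. The visible part is one of
$$(\mathrm I,d,a),\quad(\mathrm{II},a),\quad(\mathrm{III},d),\quad\textit{query }i\ \ (1\le i<n),\quad\textit{prize},\quad\textit{end}.$$
Here $d\in\{-m,\dots,m\}^{n-1}$ and $a\in\{0,\dots,p-1\}^n$. The vector $a$ is required to be constant in mode I, and in the observed case also in mode II. At each step, $d$ and $a$ are drawn independently and uniformly from their permitted values. The initial visible part is $(\mathrm I,0,0)$, and $j$ is initially uniform.

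On each transition to a state of mode I or III, the hidden part is kept with probability $m/(m+1)$. Otherwise it is redrawn from the distribution that gives mass $1/n+d_i/D$ to each $i<n$, where $D=2n^2m$. This distribution has full support. All other transitions leave $j$ unchanged.

States of modes I and II are *active*. In an active state, the control $u$ determines a spending vector $g$. We take $g=u_1\mathbf 1$ where $a$ is required to be constant, and $g=u$ otherwise. The cost is $g(j)-a(j)/p$. The next state is determined as follows.

- With probability $\rho$ it is active. Mode I is followed by mode I or II with equal probability, and mode II is followed by mode II.
- With probability $(1-\rho)/2$ it is of mode III.
- With probability $(1-\rho)/2$ a lottery takes place. It leads to *prize* with conditional probability $(g(j)+\mathbf 1\cdot g)/(2(n+1)q)\le1/2$, and to *end* otherwise.

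Mode III is followed by mode III with probability $1/2$, and otherwise by a uniformly chosen query. At *query* $i$ the control is read as a guess $\sigma$, equal to $1$ if $u_1=0$ and to $-1$ otherwise. The next state is *prize* with probability $\frac12[1+\sigma(1_{\{j=i\}}-1/n)]$, and *end* otherwise.

The state *prize* costs $-K$, where $K=4(n+1)q/(\beta(1-\rho))$, and leads to the absorbing state *end*. All other costs are zero. The model has width $n$, and its costs are observed in the observed case. We take $I=(0,1)$.

*Step 1: the loss of a feasible policy.* Until *prize* or *end* is reached, the law of the visible process depends on neither the hidden part nor the controls. Let $\pi_k$ be the conditional distribution of $j$ at time $k$, and put $\xi_k(i)=D(\pi_k(i)-1/n)$ for $i<n$. Then $\pi_k$ has full support and $\xi_0=0$. A transition to mode I or III gives
$$\xi_k=\frac{m\xi_{k-1}+d_k}{m+1}, \tag{8}$$
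while transitions to mode II or to a query leave $\xi$ unchanged.

Fix $\eta\in[0,1)$. At the active times $k=0,\dots,L$, define
$$b_0=\eta\mathbf 1-g_0,\qquad b_k=\frac{qb_{k-1}+a_k}{p}-g_k. \tag{9}$$
Costs in mode I do not depend on $j$, and $j$ is frozen in mode II. Hence, if the hidden part at time $k$ is $j$, the cost accumulated through time $k$ is $\eta-\beta^kb_k(j)$. The process can pass from any active state directly to *end*, and costs after time $L$ are nonpositive. A policy is therefore feasible exactly when $b_k\ge0$ at all active times, almost surely.

Since $g_k$ is an integer vector, (9) has the following consequence. Given the past and the mode at time $k$, the vector $b_k\bmod1$ is uniform over the solutions $v\in(\mathbb R/\mathbb Z)^n$ of
$$pv=qb_{k-1}\pmod 1. \tag{10}$$
Only constant solutions are counted when $a_k$ is required to be constant. Thus, given the modes, the law of $b_k\bmod1$ does not depend on the policy. Moreover, after $s$ further steps in mode II from any given history, $b\bmod1$ is uniform on $p^{rs}$ points. These form a coset of $(p^{-s}\mathbb Z/\mathbb Z)^n$, or of its diagonal in the observed case. This follows from (10) by induction, because multiplication by $q$ permutes each of these groups.

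By the choice of $K$, the direct cost $g_k(j)$ and the lottery after time $k$ together contribute $-\beta^k\mathbf 1\cdot g_k$ in expectation. We substitute for $g_k$ from (9), and use the fact that an active state is followed by another with probability $\rho$. This gives
$$-E\sum_{k\le L}\beta^k\mathbf 1\cdot g_k=-n\eta-E\sum_{k\le L}\beta^k\frac{\mathbf 1\cdot a_k}{p}+(1-\rho)\,E\sum_{k\le L}\beta^k\mathbf 1\cdot b_k .$$
The sums converge absolutely, since $\beta^kb_k$ is bounded and $L$ is geometric. The contributions of the $a_k$ and of the fractional parts of the $b_k$ do not depend on the policy. Finally, a query $i$ at time $\tau$ contributes $-\frac K2\beta^{\tau+1}(1+\sigma\xi_\tau(i)/D)$.

It follows that the expected cost is a constant independent of the policy plus $E[R]$, where
$$R=(1-\rho)\sum_{k\le L}\beta^k\,\mathbf 1\cdot\lfloor b_k\rfloor+\frac KD\,\beta^{\tau+1}|\xi_\tau(i)|\,1_{\{\sigma\xi_\tau(i)<0\}}.$$
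The last term is absent if there is no query. For a feasible policy, all terms are nonnegative.

The policy that keeps $b_k\in[0,1)^n$ and guesses the sign of $\xi_\tau(i)$ is feasible and has $R=0$. Its controls lie in $U$, since $0\le(qb_{k-1}+a_k)/p<q+1$ entrywise. Hence $\eta_0\le0$, and every feasible policy satisfies
$$J(\mu,\pi_0)-V(\eta)=E[R]. \tag{11}$$

*Step 2: a family of histories.* Let $t\ge1$ and $M=(m+1)^{2t}$. Take either $s=0$ or, when $p\ge2$, $s=\lfloor\log M/\log p\rfloor$. Put $T=t+s$.

By Lemma 3 with $f=m+1$, each point of $((m+1)^{-t}\mathbb Z\cap[0,1))^{n-1}$ is the value of $\xi_t$ for some word $d_1\cdots d_t$ in (8). Select one word for each of these $M^h$ points. Let $G$ be the event that times $1,\dots,t$ are in mode I with a selected word, and times $t+1,\dots,T$ are in mode II. Since $(m+1)/(2m+1)\ge1/2$,
$$\Pr(G)\ge\rho^T2^{-nt-1}. \tag{12}$$

Fix a feasible controller with node set $Z$. A *situation* is a history of observations and nodes through time $T$ that lies in $G$ and has positive probability. Two situations are *separated* if their vectors $\xi_T$ differ, or if $s>0$ and their vectors $b_T$ differ by at least $p^{-s}$ in some entry.

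Given $G$, the vector $\xi_T$ is uniform on $M^h$ points. Given also the history through time $t$, the vector $b_T\bmod 1$ is uniform on a coset as in Step 1. Thus, for any fixed situation, the conditional probability given $G$ of not being separated from it is at most
$$2^rM^{-h}p^{-rs}. \tag{13}$$

*Step 3: sharing a node is costly.* Let $s'$ be the least nonnegative integer with $\beta^{s'}\le p^{-s}$. We claim that if two separated situations end at the same node, then one of them has conditional expectation of $R$ at least
$$\ell=C^{-1}\beta^T\rho^{s'}(\beta^2/72)^t/M. \tag{14}$$
Since the nodes and modes agree, we can couple the two futures so that observations and controls agree until *prize* or *end*. We use $b',\xi'$ for the second situation.

Suppose first that $s>0$ and $b_T(j)\ge b'_T(j)+p^{-s}$ for some $j$. With probability $\rho^{s'}$, time $T+s'$ is active. On that event, (9) and feasibility give
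$$b_{T+s'}(j)\ge b'_{T+s'}(j)+1\ge1.$$
So the conditional expectation of $R$ in the first situation is at least $(1-\rho)\rho^{s'}\beta^{T+s'}$. This proves the claim, since $\beta^{s'}\ge\beta p^{-s}\ge\beta/M$.

Otherwise, after exchanging the situations if necessary, we may assume $\xi_T(i)\ge\xi'_T(i)+\Delta$ for some $i$, where $\Delta=(m+1)^{-t}$. With probability at least $C^{-1}4^{-t}$, the next $2t$ states are of mode III and are followed by *query* $i$. Since $m^{2t}\Delta\ge2$, the interval
$$[\xi'_T(i)+\Delta/4,\ \xi'_T(i)+3\Delta/4]\subset[0,1)$$
contains at least $m^{2t}\Delta/4$ points $v$ of $m^{-2t}\mathbb Z$.

For each such $v$, apply Lemma 3 with $f=m$ and length $2t$, and read the sequence backwards. This gives a word of $2t$ digits in coordinate $i$ under which (8) carries $v$ to $0$. The same word carries any $\xi$ to
$$\Big(\frac{m}{m+1}\Big)^{2t}(\xi-v).$$
In particular, different $v$ give different words. Each word has probability at least $(3m)^{-2t}$, so together they have probability at least $9^{-t}\Delta/4$.

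After any of these words, the two values of $\xi(i)$ have opposite signs, and both have absolute value at least $2^{-t}\Delta/4$. The common guess is wrong for one of them. The two conditional expectations of $R$ therefore sum to at least $C^{-1}\beta^{T+2t}72^{-t}\Delta^2$. Since $\Delta^2=1/M$, the claim follows.

*Step 4: counting.* Call a situation *cheap* if its conditional expectation of $R$ is less than $\ell$. By Step 3, no two cheap situations at the same node are separated. By (13), the cheap situations have total probability at most $|Z|\,2^rM^{-h}p^{-rs}$ given $G$.

Suppose $|Z|\le2^{-r-1}M^hp^{rs}$. Then (11), (12), (14) and $\rho\ge1/2$ give
$$J(\mu,\pi_0)-V(\eta)\ge\tfrac12\Pr(G)\,\ell\ge C^{-1}\Big(\frac{\beta^3}{144\cdot2^n}\Big)^t\rho^{s+s'}\,\frac{\beta^s}{M}. \tag{15}$$

Let $\zeta>0$. Choose $m$ so large that $\beta^3/(144\cdot2^n)\ge(m+1)^{-\zeta}$. The sum $s+s'$ is at most $\log M$ times a constant depending only on $\beta$. We can therefore choose $\rho$ so close to $1$ that $\rho^{s+s'}\ge M^{-\zeta/2}$ for all $t$. The right side of (15) is then at least $C^{-1}\beta^sM^{-1-\zeta}$. The two choices of $s$ give the following.

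- With $s=0$, a loss below $C^{-1}M^{-1-\zeta}$ requires at least $C^{-1}M^h$ nodes.
- With $p\ge2$ and $s=\lfloor\log M/\log p\rfloor$, we have $p^s\ge M/p$ and $\beta^s\ge M^{1-1/\chi}$. So a loss below $C^{-1}M^{-1/\chi-\zeta}$ requires at least $C^{-1}M^\kappa$ nodes.

For small $\epsilon$, take the largest $t$ for which the relevant loss threshold exceeds $\epsilon$. Consecutive values of $M$ have a fixed ratio, so we obtain the lower bounds $C^{-1}\epsilon^{-h/(1+\zeta)}$ and, for $p\ge2$, $C^{-1}\epsilon^{-\kappa\chi/(1+\zeta\chi)}$. For small $\zeta$, the larger exponent exceeds $\theta'$. No constant depends on $\eta$. This proves (a).

For (b), let $\eta\in I$ be a point where $V$ is differentiable. An $(\epsilon,\epsilon)$-optimal controller for $\eta$ is $(O(\epsilon),0)$-optimal for $\eta+\epsilon$. For small $\epsilon$ this bound lies in $I$, and (a) applies. □

The following example shows that, with hidden costs and $p\ge2$, the exceptional set in the Corollary can be nonempty. It is based on an exact-value game of the kind considered in [11].

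At time $0$ the controller may quit, with total cost $-\beta$, or enter a game at no cost. If it enters, then with probability $1/2$ it incurs cost $-4$ at time $1$ and stops. Otherwise a hidden sign is drawn uniformly. At each time $k\ge1$ the controller then observes an independent uniform $a_k\in\{0,\dots,p-1\}$, chooses $g_k\in\{0,\dots,q\}$, and pays $\pm(g_k-a_k/p)$ according to the sign.

Take $\eta=0$, which exceeds $\eta_0=-\beta$. With $b_0=0$ and the scalar recursion (9), the total cost in the second branch is $\mp\lim_k\beta^kb_k$. Entering is feasible exactly when this limit is always zero. Keeping $b_k\in[0,1)$ achieves this, so $V(0)=-2\beta$.

Now consider a controller with finitely many nodes that enters with positive probability. By (10), $b_k$ takes at least $p^k$ values, so for large $k$ two different values share a node. A common continuation gives two different limits, which cannot both be zero. Hence every feasible finite-state controller quits, and loses $\beta$.

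## 5 Conclusion

For models of width $n\ge2$ with rational costs and discount factor $p/q$, the optimal exponent of controller size in the mixed risk-neutral/minimax problem is
$$\max\Big\{\frac{n-1}{2},\ \frac{3n-1}{2}\cdot\frac{\log p}{\log q}\Big\},$$
with $n+1$ in place of $3n-1$ when costs are observed. The worst-case bound can be met exactly at this order of size for almost every feasible $\eta$, and for every feasible $\eta$ when costs are observed. Taking $\beta=p/(p+1)$ with $p$ large shows that the exponent in Theorem 1 is the best one that is independent of $\beta$.

Optimality here refers to the class of models of a given width. The models of Theorem 3 have many visible states, and they approach the exponent $\theta$. We do not determine whether a single model attains it, or what the optimal exponent is when the total number of states is fixed.
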